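\documentclass[leqno,12pt]{article}
\usepackage{times,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\TRUE}{\mathit{TRUE}}
\newcommand{\up}{{\uparrow}}

\begin{document}

\title{Revising self-referential propositions:\\ a Burnside theorem for intuitionistic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Lewitzka's modal logics of proof and knowledge, a self-referential proposition is a solution of an equation $x\equiv\varphi$. We ask what happens when a hypothesis about $x$ is revised again and again by $\varphi$. For modality-free $\varphi$, Ruitenburg's theorem says that the process ends in a cycle of length at most two. The proof predicate leads to the Burnside problem for that theorem, which we solve: finitely many formulas of intuitionistic propositional logic, substituted for one fixed variable in any order, generate only finitely many formulas up to equivalence. For a fixed number $k\ge 2$ of formulas with $s$ variables and implications in total, the maximal number generated is $2^{\Theta(s^{k-1}\log s)}$. We then determine the logics of Lewitzka's hierarchy in which every revision sequence of a single equation is eventually periodic. Up to equivalence, they are $L5$, $E6L5^-$ and $E6L5$. In each of them, the longest period of a formula with $n$ subformulas, parameters allowed, is $2^{2^{2^{\Theta(n)}}}$.
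\end{abstract}

\section{Introduction}

In \cite{lewjlc,lewigpl,lew}, Lewitzka developed a hierarchy of classical modal logics whose propositions form a Heyting algebra. The formula $\square\varphi$ says that $\varphi$ has a proof, and $K\varphi$ says that $\varphi$ is believed or known. Strict equivalence $(\varphi\equiv\psi):=\square(\varphi\leftrightarrow\psi)$ is true exactly when $\varphi$ and $\psi$ denote the same proposition. One can therefore specify a proposition that speaks about itself by an equation
\begin{equation}\label{eq}
x\equiv\varphi,
\end{equation}
where $\varphi$ may contain $x$ and other variables, which we call \textit{parameters}. Sections 3 and 6 of \cite{lew} examine several such equations, among them $x\equiv\square x$, $x\equiv\square\neg x$ and $x\equiv Kx$, and ask whether they have solutions.

The revision theory of truth \cite{gupbel} suggests a finer question. Take any proposition as a hypothesis about $x$, evaluate $\varphi$, adopt the result as the new hypothesis, and repeat. The successive hypotheses are denoted by
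\begin{equation}\label{iter}
\varphi^0:=x,\qquad \varphi^{t+1}:=\varphi[x:=\varphi^t].
\end{equation}
Solutions of \eqref{eq} give constant sequences, and the liar gives an oscillating one. But a single element can generate an infinite Heyting algebra, so there is room for a third kind of behavior. \textit{Can the revision of one self-referential statement produce new propositions forever? If it cannot, how long can it take to repeat itself?}

For modality-free $\varphi$ the answer is Ruitenburg's theorem \cite{rui}: intuitionistic propositional logic IPC proves $\varphi^{t}\leftrightarrow\varphi^{t+2}$ for some $t$ linear in the size of $\varphi$. Ghilardi and Santocanale \cite{ghisan} gave a semantic proof and showed that periodicity fails if two variables are revised simultaneously. Applications to fixed points are found in \cite{mar,ggs}. Litak \cite{lit} mechanized the theorem and showed that it fails in many modal and substructural logics. For instance, a normal extension of K4 has periodic sequences \eqref{iter} only if it is locally finite. He asks for further natural logics that have periodic sequences without being locally finite.

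Ruitenburg's theorem does not settle the question for Lewitzka's S5-style logic $L5$. There a statement can inspect the current hypothesis and choose which of several intuitionistic formulas to apply to it. So we need to understand arbitrary compositions of several formulas. In algebraic terms, Ruitenburg proved that each unary polynomial of a Heyting algebra generates a finite monoid. We need the corresponding Burnside property, and this is our first main result (Theorems \ref{identity} and \ref{finite}):\\

\textit{Every finitely generated monoid of unary polynomials of a Heyting algebra is finite, with a bound that does not depend on the algebra.}\\

\noindent To our knowledge this question has not been considered before. For each fixed number $k\ge2$ of generators, our bound is optimal up to a constant factor in the exponent (Theorem \ref{sharp}).

Our second main result answers the question about revision (Theorems \ref{class} and \ref{long}). Among the systems of the hierarchy, all revision sequences are eventually periodic exactly in $L5$, $E6L5^-$, $E6L5$ and two systems equivalent to the last. None of these logics is locally finite modulo $\equiv$, since each contains a copy of IPC. Their periods are not bounded by two. The longest period grows triply exponentially with the size of $\varphi$.

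\section{An informal picture of revision}

In a model of $L5$, a formula $\square\theta$ denotes the top element if $\theta$ does, and the bottom element otherwise. Under revision, $x\equiv\square\neg x$ (``I am refuted'') thus ends up alternating between these two elements.\footnote{In \cite{lew} this equation is expected to have a solution in a model of some weaker logic. It has none: $m=\square\neg m\le\neg m$ forces $m=\bot$, whereas $\square\neg\bot$ is true.} Longer cycles are easy to obtain. If $p,q,r$ denote distinct propositions, then
\[
x\equiv\big(((x\equiv p)\wedge q)\vee((x\equiv q)\wedge r)\vee((x\equiv r)\wedge p)\big)
\]
runs through the three of them in turn. The general situation is visible in
\[
x\equiv\big((\square\theta\wedge\alpha)\vee(\neg\square\theta\wedge\beta)\big).
\]
Each step applies $\alpha$ or $\beta$, and the model decides which. Ruitenburg's theorem shortens a long repetition of one block of steps. However, an infinite word need not contain any such repetition, and this is how Morse and Hedlund \cite{morhed} built a finitely generated infinite semigroup in which every square is zero.

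The reason why nothing similar happens in IPC can be seen in a Kripke model, where the hypothesis is an upper set of worlds. Call a stretch of time in which every available formula is applied a \textit{round}. There are three kinds of worlds.
\begin{itemize}
\item At some worlds, all the formulas are true when $x$ is true. Here the hypothesis can only grow, and it stops growing after a bounded number of rounds.
\item A world that has only such worlds above it then behaves like a single bit. Each formula keeps, flips or overwrites this bit.
\item Every other world forgets its past within one round.
\end{itemize}
So a long history matters only through its first rounds, its last rounds and some parities. Moreover, a shortest round omits one formula until its last step. This permits an induction on the number of formulas.

\section{Algebraic semantics and revision sequences}

Formulas are built from variables and $\bot$ by $\wedge,\vee,\rightarrow,\square,K$, with $\neg\varphi:=\varphi\rightarrow\bot$ and $\top:=\neg\bot$. A formula without $\square$ and $K$ is \textit{propositional}. The \textit{size} of a formula is the number of its distinct subformulas. We describe the logics by their models \cite[Section 3]{lew}, using the same symbol for a connective and its operation.

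\begin{definition}\label{model}
An $EL3^-$-model is a Heyting algebra $\mathcal M$ with an ultrafilter $\TRUE$ and unary operations $\square$, $K$ such that for all $m,m'$:
\begin{itemize}
\item[(M1)] $\square(m\vee m')\le\square m\vee\square m'$
\item[(M2)] $\square m\le m$
\item[(M3)] $\square(m\rightarrow m')\le\square(\square m\rightarrow\square m')$
\item[(M4)] $\square m\in\TRUE$ iff $m=\top$
\item[(M5)] $K(m\rightarrow m')\le Km\rightarrow Km'$
\item[(M6)] $\square m\le\square Km$.
\end{itemize}
The names of the other epistemic systems record additional conditions:
\begin{itemize}
\item $L4$ in place of $L3$: $\square m\le\square\square m$
\item $L5$ in place of $L3$: $\square\top=\top$, and $\square m=\bot$ for $m\neq\top$
\item $E4$ in place of $E$: $Km\le KKm$
\item $E5$ in place of $E$: $Km\le KKm$ and $\neg Km\le K\neg Km$
\item $E6$ in place of $E$: $Km\le\square Km$ and $\neg Km\le\square\neg Km$
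\item no superscript $^-$: $Km\le\neg\neg m$.
\end{itemize}
Omitting $K$ gives the models of $L3$, $L4$, $L5$. The models of $L$ are defined like those of $L3$, with (M3) replaced by $\square(m\rightarrow m')\wedge\square(m'\rightarrow m'')\le\square(m\rightarrow m'')$. We refer to these $28$ systems as the hierarchy.
\end{definition}

A formula $\varphi$ is true under an assignment $\gamma$ if $\gamma(\varphi)\in\TRUE$. By (M4), $\varphi\equiv\psi$ is true iff $\gamma(\varphi)=\gamma(\psi)$. We use the completeness theorem \cite{lewjlc,lewigpl,lew}: a formula is a theorem of a system $\mathcal L$ of the hierarchy iff it is true in all $\mathcal L$-models under all assignments.

The upper sets of a finite rooted poset form an $L5$-model if $\TRUE$ consists of the sets containing a fixed maximal world. With $K:=\square$ this is an $E6L5$-model, and it satisfies the conditions of every system of the hierarchy.

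\begin{definition}
Fix a variable $x$. The revision sequence of $\varphi$ in a model $\mathcal M$ under an assignment $\gamma$ is $m_t:=\gamma(\varphi^t)$, $t\ge0$, with $\varphi^t$ as in \eqref{iter}.
\end{definition}

Thus $m_{t+1}$ is the value of $\varphi$ when $x$ denotes $m_t$ and the parameters keep their values. If the sequence takes at most $B$ values, it is therefore periodic from $m_B$ on, with a least period of at most $B$.

\section{A finiteness theorem for IPC}

In this section all formulas are propositional. Let $\Lambda$ be a finite non-empty set of formulas, which we regard as an alphabet. Every word $u$ over $\Lambda$ determines a formula $[u]$: the empty word gives $x$, and $[u\alpha]:=\alpha[x:=[u]]$. We write $u\sim v$ if $\vdash_{IPC}[u]\leftrightarrow[v]$. By substitution and replacement of equivalents, $\sim$ is a congruence on words. Let $\mathit{Mon}(\Lambda)$ be the quotient monoid.

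Let $S$ be the set of those subformulas of members of $\Lambda$ that are implications or variables other than $x$. We call $|S|$ the \textit{weight} of $\Lambda$, and we fix a number $s\ge|S|$. As in \cite{kks}, a word is \textit{rich} if it contains every letter.

\begin{theorem}\label{identity}
Let $u$ be a concatenation of $2s+2$ rich words and $w$ a concatenation of two rich words. Suppose that each letter occurs in $v$ and in $v'$ the same number of times modulo $2$. Then $uvw\sim uv'w$.
\end{theorem}

For one letter this is Ruitenburg's theorem, up to the value of the bound. We take from his proof \cite{rui} the idea of measuring progress by the values of subformulas at $x=\top$. Arguments by rank and maximal counterexamples in finite models are used for one letter in \cite{ghisan}.

Fix a finite poset $(W,\le)$ and an intuitionistic valuation of the variables other than $x$. Put $\up a:=\{b\mid a\le b\}$. For an upper set $X$ and a formula $\beta$, let $X\cdot\beta$ be the set of worlds where $\beta$ holds if $x$ is interpreted by $X$. Words act letter by letter, so $X\cdot u=X\cdot[u]$. Truth at $a$ depends only on $\up a$. Hence, if $X$ and $Y$ agree on $\up a$, so do $X\cdot\beta$ and $Y\cdot\beta$. We call this \textit{locality}. In particular,
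\begin{equation}\label{loc}
\text{if }a\in X,\text{ then }\ a\in X\cdot\beta\Leftrightarrow a\in W\cdot\beta.
\end{equation}
We define two upper sets $I\subseteq I^+$ by
\[
I:=\bigcap_{\alpha\in\Lambda}W\cdot\alpha,\qquad I^+:=\{a\in W\mid b\in I\text{ for all }b>a\}.
\]

\begin{lemma}\label{forget}
If the upper sets $X$ and $Y$ agree on $I^+$ and $w$ is rich, then $X\cdot w=Y\cdot w$.
\end{lemma}

\begin{proof}
Let $X_t$, $Y_t$ be the sets obtained after the first $t$ letters of $w$, for $0\le t\le T=|w|$. Let $D_t$ be their symmetric difference, and suppose $D_T\neq\varnothing$. By locality, every world of $D_{t+1}$ is below or equal to a world of $D_t$. Working backwards, we find $a_T\le a_{T-1}\le\dots\le a_0$ with $a_t$ maximal in $D_t$. One of $X_t$, $Y_t$ contains $a_t$, and hence every $b>a_t$. By maximality, every $b>a_t$ then lies in both sets.

Since $a_0\in D_0$, we have $a_0\notin I^+$. So there are $b>a_0$ and $\alpha\in\Lambda$ with $b\notin W\cdot\alpha$. For all $t$ we have $b>a_t$, and thus $b\in X_t$. As $w$ is rich, $X_{t+1}=X_t\cdot\alpha$ for some $t$. Now \eqref{loc} gives $b\notin X_{t+1}$, a contradiction.
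\end{proof}

\begin{lemma}\label{stable}
If $u$ is a concatenation of $2s+2$ rich words, then $(X\cdot uv)\cap I=(X\cdot u)\cap I$ for every upper set $X$ and every word $v$.
\end{lemma}

\begin{proof}
Let $X_t$ be the set obtained after $t$ letters of $uv$. All times $t$ below are at most $T=|uv|$. By \eqref{loc}, the sets $X_t\cap I$ increase with $t$. So we have to show that the upper set $Z:=X_T\cap I$ is contained in $X_{|u|}$.

\textbf{Claim 1}. Let $a\in Z$, and let the letters read between times $t'$ and $t''$ form a rich word. Suppose that for each letter $\alpha$, the truth value of ``$a\in X_t\cdot\alpha$'' is the same for all $t\ge t'$ with $a\notin X_t$. Then $a\in X_{t''}$.

\textit{Proof of Claim 1}. Otherwise $a\notin X_t$ for all $t\le t''$, and $a$ is added at some later step by a letter $\alpha$. This letter was also read between $t'$ and $t''$. By hypothesis it would have added $a$ then. This proves the claim.

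Put $\tau(a):=\{\beta\in S\mid a\in W\cdot\beta\}$, and call $|S\smallsetminus\tau(a)|$ the \textit{rank} of $a$. It does not depend on time. If $a\le b$, then $\tau(a)\subseteq\tau(b)$. There are at most $s+1$ ranks, so the lemma follows by induction from the next claim.

\textbf{Claim 2}. Suppose $X_{t_0}$ contains all worlds of $Z$ of rank less than $r$. Let rich words be read between $t_0$ and $t_1$ and between $t_1$ and $t_2$. Then $X_{t_2}$ contains all worlds of $Z$ of rank $r$.

\textit{Proof of Claim 2}. First let $c$ be maximal among the worlds of $Z$ of rank $r$. All worlds strictly above $c$ lie in $Z$ and have smaller rank. So $X_t\cap\up c=\up c\smallsetminus\{c\}$ whenever $t\ge t_0$ and $c\notin X_t$. By locality and Claim 1, $c\in X_{t_1}$.

Now let $a\in Z$ be any world of rank $r$. Call a pair $(b,t)$ \textit{open} if $b\ge a$, $t\ge t_1$ and $b\notin X_t$. In an open pair, $b$ has rank $r$, so $\tau(b)=\tau(a)$. By the previous paragraph there is $c\ge b$ with $\tau(c)=\tau(a)$ and $c\in X_t$.

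We show by induction on subformulas $\beta$ of members of $\Lambda$ that ``$b\in X_t\cdot\beta$'' has the same truth value for all open pairs. For $x$ and $\bot$ it is false. For any other variable $\beta$ it is true iff $\beta\in\tau(a)$. Conjunction and disjunction are immediate. Let $\beta=\beta_1\rightarrow\beta_2$.

If $\beta\notin\tau(a)$, take $c\ge b$ as above. By \eqref{loc}, $c\notin X_t\cdot\beta$, and therefore $b\notin X_t\cdot\beta$.

If $\beta\in\tau(a)$, then by \eqref{loc} every world of $X_t$ above $b$ lies in $X_t\cdot\beta$. Hence $b\in X_t\cdot\beta$ iff, for every open pair $(b',t)$ with $b'\ge b$, $b'\in X_t\cdot\beta_1$ implies $b'\in X_t\cdot\beta_2$. There is such a pair, namely $(b,t)$. By the induction hypothesis, this last implication has one truth value for all open pairs.

This completes the induction. Taking $b=a$ and applying Claim 1, we get $a\in X_{t_2}$.
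\end{proof}

\begin{proof}[Proof of Theorem \ref{identity}]
IPC is complete for finite Kripke models \cite{chazak}, so it suffices to prove $X\cdot uvw=X\cdot uv'w$ in the setting above. Put $Y:=X\cdot u$ and write $w=w_1w_2$ with both factors rich. By Lemma \ref{forget}, we need only show that $Y\cdot vw_1$ and $Y\cdot v'w_1$ agree on $I^+$. By Lemma \ref{stable}, $Y\cdot z$ agrees with $Y$ on $I$ for every word $z$.

Let $a\in I^+\smallsetminus I$. If some $b>a$ is not in $Y$, then $b$, and hence $a$, lies in no set $Y\cdot z$. Otherwise $(Y\cdot z)\cap\up a$ is always $\up a$ or $\up a\smallsetminus\{a\}$. By locality, each letter $\alpha$ then acts on the bit ``$a\in Y\cdot z$'' by a fixed map $g_\alpha\colon\{0,1\}\rightarrow\{0,1\}$. If some $g_\alpha$ is constant, then the rich word $w_1$ acts by a constant map. If none is constant, each $g_\alpha$ is the identity or the transposition, and the parity condition makes $v$ and $v'$ act in the same way. In both cases the two sets agree at $a$.
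\end{proof}

We now use induction on the alphabet, as Green and Rees \cite{greree} did for idempotent semigroups. The factorization into shortest rich words is the one used in \cite{kks}.

\begin{theorem}[Finiteness]\label{finite}
If $\Lambda$ has $k$ elements and weight at most $s$, then
\[
|\mathit{Mon}(\Lambda)|\le(4s+12)^{(2s+6)^{k-1}}.
\]
\end{theorem}

\begin{proof}
Put $d:=2s+6$. Let $N_k$ be the supremum of $|\mathit{Mon}(\Lambda)|$ over alphabets with $k$ letters and weight at most $s$. For one letter, Theorem \ref{identity} identifies the words of lengths $d-2$ and $d$. So $N_1\le d$.

Let $k\ge2$ and $Q:=kN_{k-1}\ge2$. A \textit{block} is a rich word with no proper rich prefix. It consists of a word over $\Lambda\smallsetminus\{\alpha\}$ followed by $\alpha$, for some letter $\alpha$. So the blocks fall into at most $Q$ classes, and so do the words that are not rich. Every word has the form $c_1\cdots c_je$ with blocks $c_i$ and a word $e$ that is not rich.

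The words with $j<d-2$ fall into at most $Q+\dots+Q^{d-2}\le Q^{d-1}$ classes. If $j\ge d-2$, then by Theorem \ref{identity} the class of the word is determined by the classes of its first $d-4$ blocks, of its last two blocks and of $e$, together with the $k$ parities of the remaining middle part. This gives at most $2^kQ^{d-1}$ classes. Hence
\[
N_k\le 2^{k+1}(kN_{k-1})^{d-1}.
\]
In particular, $N_2\le8(2d)^{d-1}\le(2d)^d$. For $k\ge3$ we have $k\le2^{k-1}$ and $k\le3d^{k-3}$, so
\[
2^{k+1}k^{d-1}\le2^{kd}\le(2d)^{d^{k-2}}.
\]
By induction, $N_k\le(2d)^{d^{k-2}+(d-1)d^{k-2}}=(2d)^{d^{k-1}}$.
\end{proof}

\begin{corollary}
In every Heyting algebra, finitely many unary polynomial functions generate a finite monoid under composition.
\end{corollary}

\begin{proof}
Replace the coefficients by parameters to obtain a set $\Lambda$ of formulas. The monoid in question is a quotient of $\mathit{Mon}(\Lambda)$, with composition read from left to right.
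\end{proof}

For a lower bound we use Simon's congruence. It identifies two words if they have the same subsequences of length at most $n$. Let $C_k(n)$ be the number of its classes over $k$ letters. Karandikar, Kufleitner and Schnoebelen \cite[Theorem 1.2]{kks} proved that for $k,n>1$,
\begin{equation}\label{simon}
\log_2C_k(n)>(n/k)^{k-1}\log_2(n/k).
\end{equation}

\begin{theorem}\label{sharp}
Fix $k\ge2$. The maximal cardinality of $\mathit{Mon}(\Lambda)$, for $\Lambda$ with $k$ elements and weight at most $s$, is $2^{\Theta(s^{k-1}\log s)}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{finite}. For $i=1,\dots,k$ let
\[
\alpha_i:=x\vee\bigvee_{j=1}^n\big(q_{j,i}\wedge p_j\wedge(p_{j-1}\rightarrow x)\big).
\]
This alphabet has weight $(k+2)n+1$. Given a word $z=z_1\cdots z_l$ with $1\le l\le n$, consider the chain $W=\{b_1>\dots>b_l\}$. Let $p_j$ hold at $b_h$ iff $h\le j$. Let $q_{j,i}$ hold everywhere if $j\le l$ and $z_j=\alpha_i$, and nowhere otherwise.

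Suppose $X=\{b_1,\dots,b_e\}$ and $h>e$. Then $p_j\wedge(p_{j-1}\rightarrow x)$ holds at $b_h$ iff $h\le j$ and $\min(h,j-1)\le e$, that is, iff $h=j=e+1$. So $\alpha_i$ adds $b_{e+1}$ to $X$ if $e<l$ and $z_{e+1}=\alpha_i$, and otherwise leaves $X$ unchanged. Consequently, $\varnothing\cdot u=W$ iff $z$ is a subsequence of $u$. Equivalent words thus have the same subsequences of length at most $n$, and $|\mathit{Mon}(\Lambda)|\ge C_k(n)$. Apply \eqref{simon} with $n=\lfloor(s-1)/(k+2)\rfloor$.
\end{proof}

\section{Revision in the logics of the hierarchy}

We call an operation \textit{two-valued} if its values lie in $\{\bot,\top\}$. Put $\exp_3(n):=2^{2^{2^n}}$.

\begin{theorem}\label{upper}
Let $\varphi$ have size $n$, and let $\mathcal M$ be a model in which the modal operators occurring in $\varphi$ are two-valued. Then every revision sequence of $\varphi$ in $\mathcal M$ takes at most $\exp_3(2n+1)$ values.
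\end{theorem}

\begin{proof}
Assign $\top$ or $\bot$ to each subformula of $\varphi$ that begins with $\square$ or $K$, and replace the outermost occurrences of such subformulas accordingly. Let $\Lambda$ be the set of all propositional formulas obtained in this way. It has $k\le2^n$ elements and weight at most $s:=n2^n$.

At each step, $\varphi$ has the same value as the member of $\Lambda$ given by the current values of the modal subformulas. By induction, each $m_t$ equals $\gamma([u])$ for some word $u$. So the sequence takes at most $|\mathit{Mon}(\Lambda)|$ values. For $d=2s+6$ we have $2d\le2^d$ and $d\le2^{2^{n+1}}$. Theorem \ref{finite} gives $|\mathit{Mon}(\Lambda)|\le2^{d^k}\le\exp_3(2n+1)$.
\end{proof}

\begin{lemma}\label{two}
In every $E6L3^-$-model, $K$ is two-valued. Every $E6L3$-model is an $E6L5$-model. Hence $E6L3$, $E6L4$ and $E6L5$ have the same models.
\end{lemma}

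\begin{proof}
The first assertion is observed in \cite{lew}: one of $Km$, $\neg Km$ lies in $\TRUE$, and it equals $\top$ by the $E6$-conditions and (M4).

Consider an $E6L3$-model. By (M4) and (M6), $K\top=\top$. Since $K\top\le\square K\top$, we get $\square\top=\top$. Then (M3) yields $\square m\le\square\square m$. Suppose $\square m\neq\bot$. By (M6) and (M2),
\[
\square m\le\square\square m\le\square K\square m\le K\square m\le\neg\neg\square m.
\]
Since $K$ is two-valued, $K\square m=\top$, and so $\neg\square m=\bot$. Thus $\square m\in\TRUE$, and $m=\top$ by (M4).
\end{proof}

The two counterexamples in the next proof adapt those of Litak \cite[Theorems 4 and 7]{lit} to the conditions of Definition \ref{model}.

\begin{theorem}[Classification]\label{class}
For a system $\mathcal L$ of the hierarchy, the following are equivalent:
\begin{itemize}
\item[(a)] Every revision sequence in every $\mathcal L$-model is eventually periodic.
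\item[(b)] For every $\varphi$ in the language of $\mathcal L$ there are $i<j$ with $\vdash_{\mathcal L}\varphi^i\equiv\varphi^j$.
\item[(c)] $\mathcal L$ is one of $L5$, $E6L5^-$, $E6L3$, $E6L4$, $E6L5$.
\end{itemize}
\end{theorem}

\begin{proof}
(c)$\Rightarrow$(b): By Definition \ref{model} and Lemma \ref{two}, all modal operators are two-valued in all $\mathcal L$-models. Let $B$ be the bound of Theorem \ref{upper}. Every period divides $B!$, so $\varphi^B\equiv\varphi^{B+B!}$ is valid. By completeness it is a theorem.

(b)$\Rightarrow$(a): This follows from soundness.

(a)$\Rightarrow$(c): We give two models with a revision sequence that never repeats.

The first is the chain $\bot<1<2<\dots<\top$. Let $\TRUE$ consist of all elements except $\bot$, and let $\square$ be as required for $L5$. Let $K$ fix $\bot$ and $\top$ and send each integer $i$ to $i+1$. Being monotone on a chain, $K$ preserves meets, which gives (M5). The other conditions (M1)--(M6) are clear. Moreover, $m\le Km\le\neg\neg m$ for all $m$. So this is an $E5L5$-model, and hence a model of all $18$ epistemic systems whose name does not begin with $E6$. The revision sequence of $Kx$ starting at $1$ is $1,2,3,\dots$

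For the second, take worlds $a_i,b_i$ for $i\le\omega$. The $b_i$ are maximal, and $\up a_i=\{a_j,b_j\mid j\le i\}$. On the algebra of upper sets put
\[
\square A:=\{a_i,b_i\mid a_i\in A\},\qquad KA:=\top,\qquad \TRUE:=\{A\mid b_\omega\in A\}.
\]
The operation $\square$ preserves finite unions and intersections, is idempotent, and satisfies $\square A\subseteq A$. Preservation of meets gives the inequality required for $L$, as well as $\square(A\rightarrow A')\le\square A\rightarrow\square A'$. Applying $\square$ to the latter gives (M3). Condition (M4) holds because $a_\omega$ is the root. The conditions on $K$ are trivial. So we have a model of the five remaining systems $L$, $L3$, $L4$, $E6L3^-$, $E6L4^-$.

Let $p$ denote the set of the $b_i$ with $i$ finite and even, and $q$ the set of those with $i$ finite and odd. Suppose $x$ denotes $\up a_i$ with $i$ finite and even. Then $p\rightarrow x$ holds at $a_j$ iff $j\le i+1$, so $\square(p\rightarrow x)$ denotes $\up a_{i+1}$. The same holds for $q$ and odd $i$. Hence $\square(q\rightarrow\square(p\rightarrow x))$ has the revision sequence $\up a_0,\up a_2,\up a_4,\dots$
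\end{proof}

The first model satisfies $m\le Km$. It is therefore a model of the logic $EL5^*$ of \cite[Section 6]{lew}, in which $K$ is a total truth predicate. In that logic the truth-teller can stay true under revision while its meaning changes at every step.

Models need not be complete lattices. Nevertheless, the definability of least fixed points, known for IPC \cite{mar,ggs}, now extends to the logics in (c).

\begin{corollary}
Let $\varphi$ have size $n$ and put $B:=\exp_3(2n+1)$. Fix a model of a logic in Theorem \ref{class}(c) and values of the parameters. If $\varphi$ defines a monotone function of $x$, then $\varphi^B[x:=\bot]$ denotes the least solution of $x\equiv\varphi$.
\end{corollary}

\begin{proof}
The sequence starting at $\bot$ increases and stays below every solution. By Theorem \ref{upper} it is constant from step $B$ on.
\end{proof}

\section{A self-referential counter in $L5$}

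If the algebra of an $L5$-model is Boolean, a revision sequence of a formula of size $n$ stays in a subalgebra with at most $2^{2^n}$ elements. In this section we show that Heyting algebras do require the third exponential in Theorem \ref{upper}. We first explain how to program a revision sequence.

Let $P$ be a finite poset with a valuation of parameters. A \textit{machine} over $P$ has states $(X,\varepsilon)$, where $X$ is an upper set of $P$ and $\varepsilon\in\{0,1\}^r$ is a tuple of \textit{flags}. It is given by the following data:
\begin{itemize}
\item Propositional formulas $\alpha,\theta_1,\dots,\theta_e$ in $x$, the parameters and $r$ flag variables. A flag variable is read as $\top$ or $\bot$ according to $\varepsilon$. The \textit{test} $\theta_j$ succeeds if $X\cdot\theta_j=P$.
\item Boolean formulas $\nu_1,\dots,\nu_r$ in the flags and the outcomes of the tests.
\end{itemize}
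A step simultaneously replaces $X$ by $X\cdot\alpha$ and each $\varepsilon_i$ by the value of $\nu_i$. The \textit{size} of the machine is $r$ plus the number of distinct subformulas of all these formulas.

\begin{lemma}\label{machine}
For a machine of size $n$ and an initial state, there are a $K$-free formula $\varphi$ of size $O(n)$ and a revision sequence of $\varphi$ in a finite $L5$-model that is the run of the machine under an injective coding of states.
\end{lemma}

\begin{proof}
Add isolated worlds $o_1,\dots,o_r$ to $P$, and then a root below everything. Take the $L5$-model of upper sets. Let new parameters $g$ and $g_i$ denote $P$ and $\{o_i\}$. Code $(X,\varepsilon)$ by $X\cup\{o_i\mid\varepsilon_i=1\}$.

Replace the $i$th flag variable everywhere by $\square(g_i\rightarrow x)$, which denotes $\top$ or $\bot$ according to $\varepsilon_i$. This turns $\alpha,\theta_j$ into formulas $\alpha',\theta_j'$. Since $P$ is an upper set, truth at its worlds is unaffected by the new worlds. So $\square(g\rightarrow\theta_j')$ denotes the outcome of the $j$th test. Let $\nu_i'$ result from $\nu_i$ by inserting these formulas for flags and tests. Then
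\[
\varphi:=(g\wedge\alpha')\vee\bigvee_{i=1}^r(g_i\wedge\nu_i')
\]
sends the code of each state to the code of its successor.
\end{proof}

Consider a flowchart with a fixed number of lines and of $O(n)$-bit registers. A line may set, copy, compare, increment or decrement registers. It may also apply a formula of size $O(n)$ to $X$, or branch on a test of size $O(n)$, and these formulas may mention the bits of the registers. Such a flowchart is a machine of size $O(n)$. Indeed, the registers and the line number are kept in flags, the register operations have Boolean circuits of linear size, and $\alpha$ is a case distinction on the line number.

\begin{theorem}\label{long}
For every $n\ge1$ there is a $K$-free formula of size $O(n)$ that has a revision sequence with least period at least $\exp_3(n)$ in a finite $L5$-model. Consequently, in each logic of Theorem \ref{class}(c), the longest period of a formula of size at most $n$ is $\exp_3(\Theta(n))$.
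\end{theorem}

\begin{proof}
Put $N:=2^n$ and $H:=3N+1$. We construct two tapes, each with one cell for every $c=(c_0,\dots,c_{N-1})\in\{0,1\}^N$. A flowchart will repeatedly read a binary number from one tape and write its successor on the other.

\textbf{The poset}. The maximal worlds of $P$ are isolated \textit{address worlds} $a(j)$ for $j<N$, \textit{labels} $b(j,\delta)$ for $j<N$ and $\delta\in\{0,1\}$, and \textit{labels} $l(h)$ for $1\le h\le H$. For each $c$ there are the following further worlds:
\begin{itemize}
\item for each tape $i\in\{0,1\}$, a chain $w(i,c,1)>\dots>w(i,c,H)$, called \textit{cell $c$ of tape $i$}; the world $w(i,c,h)$ lies below $l(1),\dots,l(h)$ and below all $b(j,c_j)$;
\item a \textit{mark} $\mu(c)$ below all $b(j,c_j)$;
\item a \textit{joint} below $\mu(c)$, $w(0,c,H)$ and $w(1,c,H)$.
\end{itemize}
The order is generated by these relations.

The parameter $p_A$ holds exactly at the address worlds, $p_M$ at the labels and marks, and $p_i$ at the labels and the worlds of tape $i$. Give each maximal world a distinct non-zero binary code of length $O(n)$. The code consists of its kind ($a$, $b(\cdot,0)$, $b(\cdot,1)$ or $l$) and its index in binary. Let the parameter $y_t$ hold exactly at the maximal worlds whose code has $1$ in position $t$. If the code $\varepsilon$ of a maximal world $z$ is held in a register, then
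\[
\langle z\rangle:=\bigwedge_t(y_t\leftrightarrow\varepsilon_t)
\]
holds exactly at $z$. So $\neg\langle z\rangle$ holds exactly at the worlds $z'\not\le z$. We also allow the unused code $l(H+1)$, for which $\langle l(H+1)\rangle$ holds nowhere.

Initially $X$ is the set of labels, and no command below removes a label. The \textit{height} of a cell is the number of its worlds in $X$. These worlds form the top part of its chain. A cell \textit{stores} $1$ if its height is $H$, and $0$ otherwise. The \textit{current address} $\sigma\in\{0,1\}^N$ is given by $\sigma_j=1\Leftrightarrow a(j)\in X$.

\textbf{Commands}. The bit $\sigma_j$ is read by the test $\langle a(j)\rangle\rightarrow x$. It is set by applying $x\vee\langle a(j)\rangle$ or $x\wedge\neg\langle a(j)\rangle$. Nothing else changes, because $a(j)$ is isolated in $P$.

$\mathit{Clear}(i)$ applies $x\wedge(p_A\vee p_{1-i})$. This gives all cells of tape $i$ height $0$, and preserves $\sigma$ and the other tape.

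$\mathit{Raise}(i,h,j,\delta)$, for $0\le h<H$, applies
\[
x\vee\Big(p_i\wedge\neg\langle b(j,1-\delta)\rangle\wedge\neg\langle l(h+2)\rangle\wedge\big(\neg\langle l(h+1)\rangle\rightarrow x\big)\Big).
\]
Only worlds of tape $i$ can be added. The second disjunct holds at $w(i,c,h')$ iff $c_j=\delta$, $h'\le h+1$, and the cell has height at least $\min(h,h')$. So the cells $c$ of tape $i$ with $c_j=\delta$ and height exactly $h$ receive height $h+1$, and nothing else changes.

$\mathit{Read}(i)$ finds the bit stored in cell $\sigma$ of tape $i$. It first removes all marks by $x\wedge(p_A\vee p_0\vee p_1)$. Then, for each $j<N$, it applies $x\vee(p_M\wedge\neg\langle b(j,\sigma_j)\rangle)$, which adds the marks $\mu(c)$ with $c_j\neq\sigma_j$. Now $\mu(\sigma)$ is the only mark outside $X$. Finally it performs the test
\[
(p_M\rightarrow x)\vee(p_i\rightarrow x).
\]
This fails iff some world is below or equal to both $\mu(\sigma)$ and a world of tape $i$ outside $X$. Such a world must be the joint of $\sigma$. So the test succeeds iff the cell stores $1$. The heights and $\sigma$ are unchanged.

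\textbf{Writing a tape}. The command $\mathit{Raise}$ inspects only one bit of an address, so we use heights to single out a cell. Put $h_j:=3N-2j$ for $0\le j\le N$. For a fixed tape $i$, define $\mathit{Fill}(j)$ recursively.
\begin{itemize}
\item $\mathit{Fill}(N)$ computes an output bit $o(\sigma)$, in a way specified below that changes neither the heights nor $\sigma$. If the bit is $1$, it executes $\mathit{Raise}(i,N,0,\sigma_0)$.
\item For $j<N$, $\mathit{Fill}(j)$ does the following for $\delta=0$ and then for $\delta=1$. It sets $\sigma_j:=\delta$, executes $\mathit{Raise}(i,j,j,\delta)$ and calls $\mathit{Fill}(j+1)$. Then it executes $\mathit{Raise}(i,h,j,\delta)$ for $h=h_{j+1}+1$, $h_{j+1}+2$, $h_{j+1}$, $h_{j+1}+1$, in this order.
\end{itemize}

\textbf{Claim}. Let $C$ be the set of cells of tape $i$ that extend $\sigma_0\cdots\sigma_{j-1}$. Suppose that, when $\mathit{Fill}(j)$ is called, the cells in $C$ have height $j$ and no other cell of tape $i$ has height in $[j,h_j+1]$. Then $\mathit{Fill}(N)$ is executed once with $\sigma=c$ for each $c\in C$, in lexicographic order. At the end each $c\in C$ has height $h_j+o(c)$. The other cells and $\sigma_0,\dots,\sigma_{j-1}$ are unchanged.

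\textit{Proof of the Claim}. We use downward induction on $j$. For $j=N$ we have $C=\{\sigma\}$ and $h_N=N$, and the assertion is clear. Let $j<N$. The $\mathit{Raise}$ commands of $\mathit{Fill}(j)$ itself act only on heights in $[j,h_j]$, so they affect only cells in $C$. In pass $\delta$, the first of them moves the cells of $C$ with $c_j=\delta$ to height $j+1$. The other half of $C$ has height $j$ if $\delta=0$, and height $h_j$ or $h_j+1$ if $\delta=1$. These heights lie outside $[j+1,h_{j+1}+1]=[j+1,h_j-1]$. So the induction hypothesis applies, and $\mathit{Fill}(j+1)$ brings each selected cell to height $h_{j+1}+o(c)$. The next two commands add $2$ to the heights of the selected cells with $o(c)=1$. The last two do the same for those with $o(c)=0$. The other half of $C$ is untouched, since its $j$th bit is $1-\delta$. This proves the Claim.

The recursion needs no additional stack. The numbers $j$ and $h_j$ are kept in registers, and on return from $\mathit{Fill}(j+1)$ the value of $\delta$ is recovered by reading $\sigma_j$. So $\mathit{Fill}(0)$ is a flowchart with a number of lines independent of $n$. After $\mathit{Clear}(i)$ the hypothesis of the Claim holds for $j=0$. Since $h_0+1=H$, the call $\mathit{Fill}(0)$ then stores $o(c)$ in each cell $c$ of tape $i$.

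\textbf{Counting}. The program repeats the following loop forever:
\[
\mathit{Clear}(i);\quad \mathit{carry}:=1;\quad \mathit{Fill}(0);\quad i:=1-i.
\]
To compute $o(\sigma)$, it obtains a bit $\rho$ from $\mathit{Read}(1-i)$, outputs $\rho+\mathit{carry}$ modulo $2$, and then sets $\mathit{carry}:=\rho\cdot\mathit{carry}$. Regard a tape as a binary number with $2^N$ digits in lexicographic order, least significant digit first. After the $t$th pass through the loop, the tape just written stores $t$ modulo $2^{2^N}$, and the flag $i$ determines which tape this is. Every residue occurs infinitely often. So the cycle of the run contains at least $2^{2^N}=\exp_3(n)$ states. Lemma \ref{machine} gives the first assertion.

With $K:=\square$, the resulting model is a model of every system of the hierarchy. Together with Theorem \ref{upper}, this gives the second assertion.
\end{proof}

\section{Final remarks}

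We have determined the systems of Lewitzka's hierarchy in which the revision of a single self-referential statement must repeat itself, and the order of growth of the longest period. The positive cases are exactly those in which all modal operators are two-valued in all models. Theorem \ref{upper} uses no other property of these operators, so it applies to any expansion of a Heyting algebra by two-valued operations. Theorems \ref{identity} and \ref{finite} carry over to every intermediate logic.

Two features of our setting are essential. First, only one statement is revised. For two statements referring to each other, periodicity fails already without modal operators \cite{ghisan}. Second, the long periods need parameters. A propositional formula in $x$ alone is either a classical tautology or is equivalent in IPC to one of $\bot$, $x$, $\neg x$, $\neg\neg x$ \cite{chazak}. The value of a tautology is a dense element $e$, i.e.\ $\neg e=\bot$, and then $\{\bot,e,\top\}$ is a subalgebra. So with two-valued operators, a parameter-free revision sequence stays in $\{m_0,\neg m_0,\neg\neg m_0\}$ until it enters such a subalgebra, and it takes at most six values.

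We have not determined the constant in the top exponent of Theorem \ref{long}. We also leave open the computational complexity of deciding whether all revision sequences of a given formula in $L5$-models reach a solution.

\end{document}
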